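# The Exact Transition Between Finite and Infinite Support of Pareto-Optimal ISAC Inputs Under an Average Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between rate and the Miller–Chang-type Bayesian Cramér–Rao bound (CRB) in Gaussian integrated sensing and communications (ISAC), with one transmit antenna, a fixed communication channel and an average power constraint. Wang showed that the optimal power distribution has one mass point when the communication preference $\alpha$ is at most $\alpha_{\rm s}$, and infinitely many when $\alpha_{\rm c}<\alpha<1$. The interval $(\alpha_{\rm s},\alpha_{\rm c}]$ was left open. We close this gap for all system parameters. There is a single threshold $\alpha_\infty\in[\alpha_{\rm s},\alpha_{\rm c})$ such that the support is finite if and only if $\alpha\le\alpha_\infty$. The number of mass points stays bounded up to $\alpha_\infty$ and then jumps to infinity. We characterize the threshold by a strictly monotone scalar equation, and give an elementary formula for the corresponding sensing weight with relative error at most $1/(2N-1)$ at block length $N$. If, at the average power, the data are at least as informative as the prior in every active sensing mode, then $\alpha_\infty=\alpha_{\rm s}$ and the threshold is explicit. In that case the mass points grow asymptotically geometrically for $\alpha$ just above the threshold.

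## I. Introduction

An ISAC transmitter uses one waveform both to carry a message and to probe its surroundings. Communication needs a random waveform, while estimation works best with a predictable one. This conflict has been formalized as a capacity–distortion tradeoff [2] and as a CRB–rate region [3]. The input distributions that attain the boundary of this region indicate how many power levels a constellation should have.

For one transmit antenna, Wang [1] reduced the problem to the choice of a scalar power distribution. Using an analyticity argument in the tradition of Smith [4], he proved that under an average power constraint the optimizer is discrete for every preference $\alpha<1$. His support cardinality theorem [1, Th. 2] identifies the single-mass-point region $[0,\alpha_{\rm s}]$ and a region $(\alpha_{\rm c},1)$ of infinite support. It does not decide finiteness anywhere in the non-empty interval between them, nor does it exclude several alternations between finite and infinite support. The exact transition is the first open problem listed in [1].

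Related results do not settle this question. Fahs and Abou-Faycal [5] showed that, on the Gaussian channel, super-quadratic costs give bounded support and sub-quadratic costs give unbounded support. The present cost is asymptotically quadratic, which is the borderline case. Yılmaz, Joudeh and Caire [6] obtained finite support for an ISAC problem with a fourth-moment cost. Khan [7] determined the multi-antenna CRB–rate boundary to second order in the block length under a regularity condition, but that expansion does not decide finiteness of the support at a fixed block length.

The paper is organized as follows.

- Section II recalls the model and the results of [1] that we use.
- Section III contains the main results.
  - Theorem 1 shows that there is exactly one transition and characterizes it.
  - Theorem 2 locates it and shows that $\alpha_{\rm c}$ is never sharp.
  - Theorem 3 gives the threshold explicitly when all active sensing modes are strong. It also shows that a phase with finitely many, but several, mass points can occur when they are weak.
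  - Theorem 4 bounds the spacing of the mass points in the infinite phase. With strong sensing modes, the bound is attained just above the threshold.
- Section IV revisits the angle-of-arrival example of [1], and Section V concludes.

The main step is a monotonicity property of an auxiliary problem without a power constraint (Proposition 1). We prove it by comparing the curvature of a value function in two directions, which avoids tracking the mass points as they appear or merge.

*Notations:* Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, $\delta_s$ is the Dirac measure at $s$, and $x_+=\max\{x,0\}$. The modified Bessel function of the first kind is $I_n$.

## II. System Setup

### A. Measurement Model and Performance Metrics

We use the reduced model of [1, Secs. II–III]. The communication receiver observes
$$\mathbf y=\sqrt\gamma\,\mathbf x+\mathbf z,\qquad \mathbf x\in\mathbb C^N,\quad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_N),$$
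with $\gamma>0$. The power $s=\|\mathbf x\|^2$ has distribution $P$ and satisfies $\mathbb E[s]\le B:=N\rho$, where $\rho>0$. This is the general power (GP) constraint of [1]. Without loss of optimality, the direction of $\mathbf x$ is uniform and independent of $s$. We write $\mathcal I[P]$ for the mutual information.

The sensing distortion is $\xi[P]=\int\phi\,dP$, where
$$\phi(s)=\lambda_0+\sum_{\ell}\frac{\lambda_\ell}{1+\sigma_\ell s}.$$
The sum runs over the finite, non-empty set of *active* modes, those with $\lambda_\ell,\sigma_\ell>0$. The constant $\lambda_0\ge0$ collects the other modes.

### B. The Pareto Problem and Known Results

Let $\mathcal R^\star=\log(1+\gamma\rho)$ and $\xi^\star=\phi(B)$. A preference $\alpha\in(0,1)$ corresponds to a sensing weight $b\in(0,\infty)$, written $-\beta$ in [1], through the decreasing bijection
$$\alpha(b)=\frac{N\mathcal R^\star}{N\mathcal R^\star+\xi^\star b}.$$
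The Pareto-optimal distribution $P_\alpha$ maximizes $\mathcal I[P]-b\,\xi[P]$ subject to $\mathbb E[s]\le B$, and $P_0=\delta_B$. Let $K_\alpha$ be the cardinality of its support. We use the following facts.

- **(F1)** [1, Lemma 2, Cors. 1–2] $P_\alpha$ exists, is unique and is weakly continuous in $\alpha$. The distortion $\xi[P_\alpha]$ is non-decreasing in $\alpha$.
- **(F2)** [1, Prop. 3] For $\alpha\in(0,1)$ there is a multiplier $\nu_\alpha\geq 0$, satisfying complementary slackness, such that $P_\alpha$ maximizes
$$\mathcal L_{\nu,b}[P]:=\mathcal I[P]-\nu\,\mathbb E[s]-b\,\xi[P]$$
at $\nu=\nu_\alpha$ over all $P$ with finite mean. Since $\mathcal L_{0,b}$ is unbounded, $\nu_\alpha>0$ and $P_\alpha$ has mean $B$.
- **(F3)** [1, Ths. 1–2] For $\alpha<1$ the support is locally finite. There is $\alpha_{\rm s}>0$ such that $K_\alpha=1$ if and only if $\alpha\le\alpha_{\rm s}$. Also, $K_\alpha=\infty$ for $\alpha\in(\alpha_{\rm c},1)$, where $\alpha_{\rm c}=\alpha(D_{\rm c})$ and
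$$D_{\rm c}=\frac{N\gamma^2\rho^2}{(1+\gamma\rho)\sup_{s\ge0}s|\phi'(s)|}.$$

## III. Main Theoretical Results

### A. The Exact Transition

We first show that the multiplier decides finiteness. The necessity of $\nu\ge\gamma$ for bounded support is already in the proof of [1, Th. 2].

**Lemma 1.** For $\nu,b>0$, the functional $\mathcal L_{\nu,b}$ has a unique maximizer $P_{\nu,b}$, whose mean is non-increasing in $\nu$. Its support is unbounded if $\nu<\gamma$ and finite if $\nu\ge\gamma$. For fixed $b_0,\eta>0$, the largest mass point and the number of mass points are uniformly bounded over all $(\nu,b)$ with $\nu\ge\gamma$, $b\le b_0$ and $\xi[P_{\nu,b}]\le\phi(0)-\eta$.

*Proof:* See Appendix A. ∎

It remains to determine how often $\nu_\alpha$ crosses $\gamma$. Since $\mathcal I[P]=\gamma\mathbb E[s]-D(p_{\mathbf y}\|p_{\mathbf z})$, the distribution $P_{\gamma,b}$ solves
$$\min_P\ D(p_{\mathbf y}\|p_{\mathbf z})+b\,\xi[P].\tag{1}$$
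This problem involves neither $\alpha$ nor $B$. It asks for accurate sensing with a signal that is hard to distinguish from noise. Let $B_\infty(b)$ be the mean power of its solution.

**Proposition 1 (Monotonicity of the Critical Power).** The function
$$b\mapsto\log B_\infty(b)-\frac{N}{\gamma B_\infty(b)}-\frac1{32}\log b$$
is non-decreasing, and $B_\infty$ is a continuous, strictly increasing bijection of $(0,\infty)$.

*Proof:* See Appendices B and C. ∎

**Theorem 1 (Exact Support Transition under GP).** Let $b_\infty$ be the unique solution of $B_\infty(b)=B$, and let $\alpha_\infty=\alpha(b_\infty)$. Then $\alpha_{\rm s}\le\alpha_\infty$, and for $\alpha\in[0,1)$,
$$\begin{aligned}
K_\alpha=1&\iff \alpha\in[0,\alpha_{\rm s}],\\
2\le K_\alpha<\infty&\iff\alpha\in(\alpha_{\rm s},\alpha_\infty],\\
K_\alpha=\infty&\iff\alpha\in(\alpha_\infty,1).
\end{aligned}$$
Moreover, $K_\alpha$ and the largest mass point are bounded on $[0,\alpha_\infty]$.

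*Proof:* If $b<b_\infty$, then $P_{\gamma,b}$ has mean less than $B$, while $P_\alpha=P_{\nu_\alpha,b}$ has mean $B$. By Lemma 1, $\nu_\alpha<\gamma$ and the support is unbounded. By (F3) it is countably infinite.

If $b>b_\infty$, the same comparison gives $\nu_\alpha>\gamma$. If $b=b_\infty$, then $P_{\gamma,b}$ has mean $B$ and therefore equals $P_\alpha$. In both cases the support is finite, and (F3) gives the three equivalences.

On $[\alpha_{\rm s},\alpha_\infty]$ the weight $b$ is bounded and $\xi[P_\alpha]\le\xi[P_{\alpha_\infty}]<\phi(0)$. The uniform bounds of Lemma 1 therefore apply. ∎

**Remark 1.** The cardinality does not diverge as $\alpha\uparrow\alpha_\infty$. It jumps from a finite value to infinity.

### B. Location of the Threshold

**Theorem 2.** For all system parameters,
$$\left|\frac{b_\infty}{b_{\rm G}}-1\right|\le\min\left\{\frac1{2N-1},\ \gamma\rho\right\},\qquad\text{where}\quad b_{\rm G}:=\frac{\gamma^2\rho}{(1+\gamma\rho)\,|\phi'(B)|}.$$
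In addition, $b_\infty>D_{\rm c}$, that is, $\alpha_\infty<\alpha_{\rm c}$.

*Proof:* See Appendix D. ∎

**Remark 2.** With one active mode, $b_{\rm G}/D_{\rm c}=(1+\sigma_1B)^2/(4\sigma_1B)$. For $N\ge2$, the sufficient condition of [1] thus misses the critical weight by a factor that diverges both as $\sigma_1B\to0$ and as $\sigma_1B\to\infty$.

The product $\sigma_\ell B$ is the ratio of data information to prior information in mode $\ell$. It also governs the middle phase of Theorem 1.

**Theorem 3.** Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme values of $\sigma_\ell$ over the active modes, and let $A=I_N/I_{N-1}$.

1. If $\sigma_{\min}B\ge1$, then $\alpha_\infty=\alpha_{\rm s}$, so $K_\alpha\in\{1,\infty\}$ for all $\alpha<1$. Moreover,
$$b_\infty=\frac{\gamma}{|\phi'(B)|}\,\mathbb E\Big[A\big(2\sqrt{\gamma B}\,\|\mathbf y\|\big)^2\ \Big|\ s=B\Big].\tag{2}$$
2. If $\sigma_{\max}B<1-\frac{\log(1+\gamma\rho)}{\gamma\rho}-\frac2{\sqrt{\gamma\rho}}$, then $\alpha_{\rm s}<\alpha_\infty$. In particular, the constant $1$ in part 1 cannot be replaced by a smaller universal constant.
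3. For fixed $N,\gamma,\rho$, the finite number $K_{\alpha_\infty}$ tends to infinity as $\sigma_{\max}\to0$.

*Proof:* See Appendix E. ∎

### C. Mass Points in the Infinite Phase

For $\alpha\in(\alpha_\infty,1)$, list the mass points as $s_1<s_2<\cdots$. Recall that $0<\nu_\alpha<\gamma$ in this range.

**Theorem 4.** For every $\alpha\in(\alpha_\infty,1)$,
$$\limsup_{j\to\infty}\frac{s_{j+1}}{s_j}\le\left(\frac{\gamma+\nu_\alpha}{\gamma-\nu_\alpha}\right)^2.\tag{3}$$
If $\sigma_{\min}B\ge1$, there is $\alpha_1\in(\alpha_\infty,1)$ such that $s_{j+1}/s_j$ converges to the right-hand side of (3) for every $\alpha\in(\alpha_\infty,\alpha_1)$. This limit diverges as $\alpha\downarrow\alpha_\infty$.

*Proof:* See Appendix F. ∎

## IV. Case Study on Angle-of-Arrival Estimation

The example in [1, Sec. IV] has $N=4$, $\gamma=2$, $\rho=7$ and one active mode. By [1, Prop. 5], $\sigma_1\approx0.461$, so $\sigma_1B\approx12.9$. Theorem 3 shows that the optimizer passes directly from one mass point to infinitely many.

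Here $N\mathcal R^\star\approx10.83$ and $\xi^\star b_{\rm G}\approx56.3$, so Theorem 2 gives $0.14<\alpha_\infty<0.19$. This interval contains the value $\alpha_{\rm s}=0.167$ reported in [1]. In comparison, the formula for $\alpha_{\rm c}$ evaluates to about $0.42$ with these parameters ([1] reports $0.671$).

The numerical solutions in [1], computed on a truncated grid, look sparse for $\alpha<0.61$. The exact optimizers have infinite support for every $\alpha\in[0.19,1)$.

## V. Conclusion

Under an average power constraint, the single-antenna CRB–rate boundary has exactly one transition between finite and infinite support. It occurs where the Pareto-optimal input also solves (1). We have not determined whether $K_\alpha$ is monotone inside the finite phase, or whether the geometric limit of Theorem 4 holds throughout the infinite phase.

## Appendix A: Proof of Lemma 1

**Normalization.** In all appendices we take $\gamma=1$. This amounts to replacing $s,B,\rho,\sigma_\ell,\nu$ by $\gamma s,\gamma B,\gamma\rho,\sigma_\ell/\gamma,\nu/\gamma$, and it leaves $b$ unchanged. After scaling by $\sqrt2$, the channel is $Y=X+Z$ in $\mathbb R^{2N}$, where $Z$ has the standard Gaussian density $G$. Put
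$$S=|X|^2/2,\qquad T=|Y|^2/2,\qquad m=\mathbb ES.$$

The output density is $p=GM$, where $M(y)=\mathbb E\,e^{y\cdot X-S}$. The function $L=\log M$ is radial and convex, and
$$\nabla L(y)=\mathbb E[X|Y=y],\quad \nabla^2L(y)=\operatorname{Cov}(X|Y=y),\quad -m\le L(y)\le|y|^2/2.\tag{A.1}$$
Define $\Lambda(s)=\mathbb E\,L(x+Z)$ for $|x|^2/2=s$. Then $D(p\|G)=\mathbb E\Lambda(S)$ and
$$\mathcal I[P]=m-D(p\|G)\le N\log(1+m/N).\tag{A.2}$$

**Optimality conditions.** Let $G_\nu$ be the centered Gaussian density with covariance $\nu^{-1}\mathbf I$. Then
$$\mathcal L_{\nu,b}[P]=N(\nu-1-\log\nu)-D(p\|G_\nu)-b\,\xi[P],$$
which is weakly upper semicontinuous. By (A.2), maximizing sequences have bounded mean, so a maximizer exists.

Given $P$, set
$$\Psi(s)=\Lambda(s)+(\nu-1)s+b\phi(s)+\mathcal L_{\nu,b}[P].$$
For any $P'$ with finite mean and output density $p'$, the equality in (A.2) gives
$$\mathcal L_{\nu,b}[P']=\mathcal L_{\nu,b}[P]-D(p'\|p)-\int\Psi\,dP'.\tag{A.3}$$
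For $P'=(1-h)P+h\delta_s$, the divergence is $o(h)$. Since $\int\Psi\,dP=0$, it follows that $P$ is optimal if and only if
$$\Psi\ge0\ \text{ on }[0,\infty),\qquad\Psi=0\ \text{ on }\operatorname{supp}P.\tag{A.4}$$
Uniqueness follows from (A.3), because $p$ determines $P$. Adding the optimality inequalities at two values of $\nu$ shows that the optimal mean $m(\nu,b)$ is non-increasing in $\nu$. We write $J(\nu,b)$ for the optimal value.

**The case $\nu<1$.** Bounded support would give $\Lambda(s)=O(\sqrt s)$. Then $\Psi(s)\to-\infty$, contradicting (A.4).

**The case $\nu\ge1$.** Unless $P=\delta_0$, we have $\xi[P]<\phi(0)$, so it suffices to prove the uniform statement. Comparison with $\delta_0$ gives $J\ge-b\phi(0)$, and hence
$$m-N\log(1+m/N)+(\nu-1)m\le b\phi(0).\tag{A.5}$$
Also, $\eta\le\phi(0)-\xi[P]\le|\phi'(0)|m$. Thus $m,b,\nu$ range over compact subsets of $(0,\infty)$, and $J\in[-b_0\phi(0),0]$.

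For $\omega\in(0,1)$, Markov's inequality gives
$$\eta\le|\phi'(0)|\omega+\phi(0)\big(P([\omega,1/\omega])+m\omega\big).$$
So $P([\omega,1/\omega])$ is uniformly positive for a fixed small $\omega$. Consequently $L(y)\ge c|y|-C$ with uniform constants $c,C>0$, and Jensen's inequality yields $\Lambda(s)\ge c\sqrt{2s}-C$. On the support, $\Lambda\le-J\le b_0\phi(0)$. The support is therefore uniformly bounded.

We count the mass points by the method of [8] and [1, Th. 5]. Given $S=s$, the variable $T$ is a Poisson$(s)$ mixture of Gamma$(N+j)$ laws. By (A.1),
$$\Lambda(s)=e^{-s}\sum_{j\ge0}c_j\frac{s^j}{j!},\qquad|c_j|\le m+N+j.$$
Multiply $\Psi$ by $\prod(1+\sigma s)$, taken over the distinct values $\sigma$ of the $\sigma_\ell$. The product is entire and uniformly bounded on each disc. At $s=-1/\sigma_1$ its modulus is a fixed positive multiple of $b$. Jensen's formula uniformly bounds its number of zeros in any fixed disc, and (A.4) completes the proof. ∎

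## Appendix B: Moment Inequalities at an Optimizer

Let $P=P_{\nu,b}$ with $\nu=1+\mu\ge1$ and $m>0$. Its support is finite. Put
$$f(s)=-b\phi(s)-\mu s-J,$$
so that $f$ is concave and $\Psi=\Lambda-f$. Define the random variables
$$\hat X=\nabla L(Y),\qquad k=\Lambda'(S),\qquad q=\Lambda'(S)+2S\Lambda''(S).$$

The convex function $x\mapsto\Lambda(|x|^2/2)$ has gradient $\mathbb E[\hat X|X]=kX$ at $X$. Its Hessian there has eigenvalues $q$ (once) and $k$ ($2N-1$ times). Hence $k,q\ge0$. Convexity also shows that $k\sqrt S$, and thus $kS$, is non-decreasing in $S$.

By (A.4), $k=f'(S)$ if $S>0$, and $k\ge f'(0)$ if $S=0$. Hence $k$ is non-increasing in $S$ on the support. Set
$$a=\frac{\mathbb E[kS]}m,\qquad\Delta=a(m+N)-m,\qquad\varepsilon=\mathbb Ek-a.$$

**Lemma 2.** We have $0<a\le1$, $\Delta>0$, $\varepsilon\ge0$, and
$$\mathbb E|aY-\hat X|^2=2a\Delta,\qquad\mathbb E[S(k-a)^2]\le am\varepsilon,\tag{B.1}$$
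$$(2N-1)\varepsilon+2\Delta+\mathbb Eq=a,\tag{B.2}$$
$$N(a+\varepsilon)\le m,\tag{B.3}$$
$$\mathbb E[k^2S]\le am,\qquad\mathbb E[kq]\le a^2,\tag{B.4}$$
$$\mathbb E\operatorname{Var}\big(aT-L(Y)\,\big|\,X\big)\le a^2m.\tag{B.5}$$

*Proof of (B.1):* We have $\mathbb E|\hat X|^2=\mathbb E[X\cdot\hat X]=2am$ and $\mathbb E[Y\cdot\hat X]=\mathbb E[Y\cdot X]=2m>0$. Since $\mathbb E|\hat X|^2\le 2m$, this gives $0<a\le1$. Expanding the square gives the identity. It implies $\Delta>0$, because $\hat X$ is bounded and $Y$ is not.

Chebyshev's inequality for oppositely ordered variables gives $\mathbb E[k^2S]\le\mathbb E[kS]\,\mathbb Ek$. Subtracting $a^2m$ proves the inequality in (B.1), and hence $\varepsilon\ge0$.

*Proof of (B.2):* The expected trace of the Hessian is
$$(2N-1)\mathbb Ek+\mathbb Eq=\mathbb E\operatorname{tr}\operatorname{Cov}(X|Y)=2m(1-a)=2(Na-\Delta).\tag{B.6}$$
Substituting $\mathbb Ek=a+\varepsilon$ gives (B.2).

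*Proof of (B.3):* Regard $M$ and $L$ as functions of $t=|y|^2/2$. The power series of $M$ has non-negative coefficients, so $-L''\le L'^2$. For $X\ne0$, let $e=X/|X|$ and let $e'$ be a unit vector orthogonal to $e$. Then
$$k-q=\mathbb E[-L''(T)\,V\mid X],\qquad V:=\mathbb E[(Y\cdot e)^2-(Y\cdot e')^2\mid T,X].$$
Given $(T,X)$, the density of $Y$ on its sphere is proportional to $e^{|X|Y\cdot e}$. In computing $V$ we may replace this density by $\cosh(|X|Y\cdot e)$, which increases with $(Y\cdot e)^2$. Exchanging the coordinates along $e$ and $e'$ then shows that $V\ge0$. Clearly $V\le2T$.

Therefore $k-q\le\mathbb E[2TL'(T)^2|X]=\mathbb E[|\hat X|^2|X]$. This also holds at $X=0$, where $k=q$. Adding $\mathbb E[k-q]\le2am$ to (B.6) gives $2N\mathbb Ek\le2m$.

*Proof of (B.4):* By Gaussian integration by parts, the Hessian equals $\mathbb E[\hat XZ^\top|X]$. Bessel's inequality, applied conditionally on $X$ to each coordinate of $\hat X$, gives
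$$\mathbb E[q^2+(2N-1)k^2]\le\mathbb E|\hat X-kX|^2=2am-2\mathbb E[k^2S].$$
This proves the first claim. Since $\mathbb E[k^2S]\ge a^2m$, the right-hand side is at most $2am(1-a)\le2Na^2$. Using $\mathbb Ek^2\ge a^2$, we obtain $\mathbb E[q^2+k^2]\le2a^2$, and so $\mathbb E[kq]\le a^2$.

*Proof of (B.5):* We use the refinement
$$\operatorname{Var}F(Z)\le\tfrac12\big(\mathbb E|\nabla F|^2+|\mathbb E\nabla F|^2\big)$$
of Chernoff's inequality (cf. [9], [10]). To check it, let $v_j$ be the squared norm of the degree-$j$ Hermite component of $F$. The three quantities are then $\sum_{j\ge1}v_j$, $\sum_{j\ge1}jv_j$ and $v_1$.

Given $X$, the gradient of $aT-L(Y)$ in $Z$ is $aY-\hat X$, with conditional mean $(a-k)X$. By (B.1), the left-hand side of (B.5) is at most $a(\Delta+m\varepsilon)$. There are two cases.

- If $m\le N$, then (B.3) gives $\Delta\le am-N\varepsilon\le am-m\varepsilon$.
- If $m>N\ge1$, then (B.2) gives $\Delta+m\varepsilon\le m(\Delta+\varepsilon)\le am$. ∎

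## Appendix C: Proof of Proposition 1

Fix $0<b_1<b_2$ and $0<\mu_0<\min\{1/4,\ b_1|\phi'(0)|\}$. Let $\mathcal B=[1,1+\mu_0]\times[b_1,b_2]$.

On $\mathcal B$, the measure $\delta_0$ violates (A.4), because its function $\Psi$ has $\Psi(0)=0$ and $\Psi'(0)<0$. Thus $J+b\phi(0)>0$ on $\mathcal B$. The function $J$ is finite and convex on $(0,\infty)^2$, hence continuous, so this gap is uniformly positive. Since $J\le-b\xi$, Lemma 1 applies uniformly on $\mathcal B$. The supports lie in one bounded interval, and $m$ is bounded away from zero.

**Step 1: An upper bound and regularity.** Fix $(\nu,b)=(1+\mu,b)\in\mathcal B$ and use the notation of Appendix B. For small $u,v$, define
$$\begin{aligned}
w(u,v)&:=J\big(1+(1+v)\mu-u,\ (1+v)b\big)-(1+v)J(\nu,b)\\
&=\max_{P'}\Big\{-D(p'\|G)+\int\big((1+v)f(s)+us\big)\,dP'\Big\}.
\end{aligned}$$
Since $f\le\Lambda$, the expression in braces is at most $-D(p'\|p)+\mathbb E_{p'}[vL+u(T-N)]$. The Gibbs variational principle gives
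$$u\,m+v\,\mathbb Ef(S)\le w(u,v)\le\log\mathbb E\,e^{u(T-N)+vL(Y)},\tag{C.1}$$
where the lower bound comes from $P'=P$.

The two sides of (C.1) agree to first order at the origin. By (A.1) and the uniform support bound, the right-hand side has uniformly bounded second derivatives near the origin. Write $n(z)=-(m,\xi)$ for the values at the optimizer with parameters $z\in\mathcal B$. Then
$$0\le J(z+h)-J(z)-n(z)\cdot h\le C|h|^2\tag{C.2}$$
for all $h$ in a fixed neighborhood of zero.

Take nearby $z_1,z_2\in\mathcal B$ and any $h$ with $|h|=|z_1-z_2|$. By (C.2),
$$J(z_2)+n(z_2)\cdot(z_1+h-z_2)\le J(z_1+h)\le J(z_1)+n(z_1)\cdot h+C|h|^2,$$
$$J(z_1)\le J(z_2)+n(z_2)\cdot(z_1-z_2)+C|h|^2.$$
Hence $(n(z_2)-n(z_1))\cdot h\le2C|h|^2$, and $n=\nabla J$ is Lipschitz on $\mathcal B$.

By Rademacher's theorem, $J$ is twice differentiable at almost every interior point of $\mathcal B$. Fix such a point, and let $H(u,v)$ be the Hessian quadratic form of $w$ at the origin. Since $\partial_\nu m\le0$,
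$$b\,\partial_bm\ \ge\ b\,\partial_bm+\mu\,\partial_\nu m=w_{uv}(0,0)=\frac{H(a,1)-H(a,-1)}{4a}.\tag{C.3}$$
On the support, $\mathbb E[L(Y)|X]=f(S)$. Therefore (C.1), the law of total variance and (B.5) give
$$H(a,-1)\le\operatorname{Var}(aT-L(Y))\le\operatorname{Var}(aS-f(S))+a^2m.\tag{C.4}$$

**Step 2: A lower bound in the other direction.** At a mass point $S>0$, let $d\ge0$ be the second derivative of $r\mapsto\Psi(r^2/2)$ at $r=\sqrt{2S}$. Put $d=0$ if $S=0$. We have $s\phi''(s)\le2|\phi'(s)|$, and $b|\phi'(S)|=k+\mu$ for $S>0$. Hence, for $S>0$,
$$d=q-k+2bS\phi''(S)\le q+3k+4\mu\le q+3k+1.\tag{C.5}$$

Let $g(s)=as+f(s)$ and $\zeta=(a+k)/(1+d)$. For a small scalar $h$, form $P'$ by moving each mass point $S$ to $(1+h\zeta)^2S$ and multiplying its probability by $1+h(g(S)-\mathbb Eg)$. Data processing, applied to the joint law of the mass point index, the direction and the output, gives
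$$D(p'\|p)\le h^2\big(\tfrac12\operatorname{Var}g+\mathbb E[\zeta^2S]\big)+o(h^2).$$
Taylor expansion at the finitely many mass points gives
$$\int\Psi\,dP'=h^2\mathbb E[d\zeta^2S]+o(h^2),$$
$$\int g\,dP'=\mathbb Eg+h\big(\operatorname{Var}g+2\mathbb E[(a+k)\zeta S]\big)+o(h).$$
Since $w(ha,h)\ge-D(p'\|p)-\int\Psi\,dP'+h\int g\,dP'$, we obtain
$$H(a,1)\ge\operatorname{Var}(aS+f(S))+2\,\mathbb E\frac{S(a+k)^2}{1+d}.\tag{C.6}$$

**Step 3: Comparison.** The function $f$ is concave, and it is non-decreasing up to the largest mass point because $k\ge0$ there. Hence
$$\operatorname{Cov}(S,f(S))=\mathbb E[(S-m)(f(S)-f(m))]\ge\mathbb E[k(S-m)_+^2].$$
Subtracting (C.4) from (C.6) and using $(a+k)^2\ge4ak$ yields
$$H(a,1)-H(a,-1)\ge a\,\mathbb E\Big[4k(S-m)_+^2+\frac{8kS}{1+d}\Big]-a^2m.\tag{C.7}$$

Put $S_0=2m/a$. By (B.2), $2\Delta\le a$, which rearranges to $S_0\ge2m+2N-1\ge2m+1$. We claim that at every positive mass point,
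$$\frac{4(S-m)_+^2}{S}+\frac8{1+d}\ \ge\ 2-\frac18\Big(2+3k+\frac{qS_0}S\Big).\tag{C.8}$$
If $S>S_0$, then $S-m\ge(S+1)/2\ge\sqrt S$, so the left-hand side is at least $4$. If $S\le S_0$, the claim follows from $8/(1+d)\ge2-(1+d)/8$ and (C.5).

Multiply (C.8) by $kS$ and apply (B.4). The expectation in (C.7) is then at least
$$\tfrac74am-\tfrac38\mathbb E[k^2S]-\tfrac18S_0\,\mathbb E[kq]\ \ge\ \big(\tfrac74-\tfrac38-\tfrac14\big)am=\tfrac98am.$$
Thus $H(a,1)-H(a,-1)\ge a^2m/8$. By (C.3) and $\Delta>0$,
$$b\,\partial_bm\ge\frac{am}{32}\ge\frac{m^2}{32(m+N)}\qquad\text{almost everywhere on }\mathcal B.$$

**Step 4: Integration.** The function $m$ is Lipschitz on $\mathcal B$. By Fubini's theorem, $\log m-N/m-\frac1{32}\log b$ is non-decreasing on $[b_1,b_2]$ for almost every $\nu$. By continuity, the same holds at $\nu=1$. As $b_1,b_2$ were arbitrary, $B_\infty=m(1,\cdot)$ is continuous and strictly increasing.

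By (A.5), $B_\infty(b)\to0$ as $b\to0$. Comparing the solution of (1) with $\delta_s$ and using Jensen's inequality gives $\phi(B_\infty(b))\le\phi(s)+s/b$ for every $s$. Hence $B_\infty(b)\to\infty$ as $b\to\infty$. ∎

## Appendix D: Proof of Theorem 2

Apply Appendix B with $\nu=1$, $b=b_\infty$ and $m=B$. Then $k\ge b|\phi'(S)|$, with equality when $S>0$. Put $a_{\rm G}=m/(m+N)$, so that $b_{\rm G}=a_{\rm G}/|\phi'(m)|$. Since $\Delta>0$, we have $a>a_{\rm G}$. Therefore
$$b\sup_ss|\phi'(s)|\ge\mathbb E[kS]>a_{\rm G}m,$$
which is $b_\infty>D_{\rm c}$.

By (B.6), $(2N-1)\mathbb Ek\le2m(1-a_{\rm G})=2Na_{\rm G}$. By (B.3), $\mathbb Ek\le m/N=(1+\rho)a_{\rm G}$. So $\mathbb Ek\le(1+\theta)a_{\rm G}$, where $\theta=\min\{1/(2N-1),\rho\}$. Convexity of $|\phi'|$ gives the upper bound
$$b|\phi'(m)|\le b\,\mathbb E|\phi'(S)|\le\mathbb Ek\le(1+\theta)a_{\rm G}.$$

For the lower bound, let $u\in(0,1)$ and $y\ge-1$. Then
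$$(1+2(1-u)y)(1+uy)^2-(1+2y)=uy^2\big(4-3u+2u(1-u)y\big)\ge0.$$
Take $y=S/m-1$, which has mean zero, and $u=\sigma_\ell m/(1+\sigma_\ell m)$. Dividing by $(1+uy)^2$ and taking expectations gives
$$\mathbb E\,\frac{2S/m-1}{(1+\sigma_\ell S)^2}\le\frac1{(1+\sigma_\ell m)^2}.$$
Multiply by $b\lambda_\ell\sigma_\ell$ and sum over $\ell$ to obtain
$$b|\phi'(m)|\ge2a-b\,\mathbb E|\phi'(S)|\ge2a-\mathbb Ek\ge(1-\theta)a_{\rm G}.\qquad∎$$

## Appendix E: Proof of Theorem 3

Throughout, $m=B$ and $R=\sqrt{2m}$.

1) For $x\ge0$ and $c=\sigma_\ell m\ge1$,
$$\frac1{1+cx^2}-\frac1{1+c}+\frac{2c(x-1)}{(1+c)^2}=\frac{c(1-x)^2\big(c(1+2x)-1\big)}{(1+c)^2(1+cx^2)}\ge0.$$
Taking $x=r/R$ shows that $r\mapsto\phi(r^2/2)$ lies above its tangent at $R$.

For $P=\delta_m$, the function $r\mapsto\Lambda(r^2/2)$ is even and strictly convex, because $\operatorname{Cov}(X|Y)$ is positive definite. Choose $b=\Lambda'(m)/|\phi'(m)|>0$. The two tangent slopes at $R$ cancel, so $\Lambda+b\phi$ has its unique minimum at $m$. By (A.4), $\delta_m=P_{1,b}$. Hence $b=b_\infty$ and $K_{\alpha_\infty}=1$.

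Finally, $\Lambda'(m)=a=\mathbb E|\hat X|^2/R^2$. The posterior of $X$ is a von Mises–Fisher law, so $|\hat X|=R\,A(R|Y|)$. This gives (2). In [1], the same quantity appears as a lower bound on the weight that corresponds to $\alpha_{\rm s}$.

2) Suppose that $\alpha_\infty=\alpha_{\rm s}$. Then $P_{1,b_\infty}=\delta_m$ and $b_\infty|\phi'(m)|=a\le1$. The inequality $\Psi(0)\ge\Psi(m)$ gives
$$\Lambda(m)-\Lambda(0)\le b_\infty(\phi(0)-\phi(m))\le m(1+\sigma_{\max}m).$$
By (A.2), $\Lambda(m)=D(p\|G)\ge m-N\log(1+\rho)$. Since $L(y)\le R|y|-m$, we also have $\Lambda(0)\le2\sqrt{mN}-m$. Dividing by $m$ yields
$$\sigma_{\max}m\ge1-\frac{\log(1+\rho)}\rho-\frac2{\sqrt\rho},$$
contrary to the hypothesis.

3) By Theorem 2, $b_\infty|\phi'(m)|\le2$. Hence $b_\infty\sup\phi''\le4\sigma_{\max}(1+\sigma_{\max}m)^2\to0$. Let $P_{\rm G}$ be the Gamma law of the power of the Gaussian input. Optimality, $\xi[P_{\alpha_\infty}]\ge\phi(m)$ and Taylor's theorem give
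$$\mathcal I[P_{\rm G}]-\mathcal I[P_{\alpha_\infty}]\le b_\infty\big(\xi[P_{\rm G}]-\phi(m)\big)\to0.$$
The left-hand side is the relative entropy of the optimal output with respect to the Gaussian output. So the outputs converge weakly, and dividing characteristic functions shows that $P_{\alpha_\infty}\to P_{\rm G}$ weakly. A continuous law is not a weak limit of laws with boundedly many atoms. ∎

## Appendix F: Proof of Theorem 4

Let $\tau=1-\nu_\alpha\in(0,1)$, and call $r_j=\sqrt{2s_j}$ the radii of $P_\alpha$. Write $\bar L,\bar\Lambda,\bar\Psi$ for $L,\Lambda,\Psi$ as functions of the radius. Thus
$$\bar\Psi(x)=\bar\Lambda(x)-\tau x^2/2+b\phi(x^2/2)+J,$$
and $\bar\Psi=\bar\Psi'=0$ at each positive radius. Since $b\le b_\infty$, the first two derivatives of $b\phi(x^2/2)$ tend to zero as $x\to\infty$, uniformly in $\alpha$.

Convexity and (A.1) give $0\le\bar L'(y)\le C(1+y)$, also uniformly. In the formula
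$$\bar\Lambda'(x)=\mathbb E\big[\bar L'(|Y|)\,Y_1/|Y|\big],\qquad Y=xe_1+Z,\tag{F.1}$$
this bound makes the Gaussian tail events discarded below negligible.

**Lemma 3.** Fix $\tau_0<1$. Consider a sequence of preferences $\alpha\in(\alpha_\infty,1)$ and consecutive radii $r<r'<r''$ of $P_\alpha$, with $\tau\le\tau_0$, $r\le\tau_0r'$ and $r'\to\infty$. Then
$$\tau(r+r')/2\le r+O(\sqrt{r'}).\tag{F.2}$$
If also $\tau r'\ge3r/2$ and $r$ is bounded away from zero, then
$$\tau(r'+r'')/2\ge(1-o(1))\,r'.\tag{F.3}$$

*Proof:* As a function of the radius $y$, split $M=M_-+M_+$ into the contributions of the radii at most $r$ and at least $r'$. Both parts are log-convex and non-decreasing, and $(\log M_-)'\le r$. Since $A$ increases to $1$, we have $(\log M_+)'\ge r'A(r'y)\ge(1-o(1))r'$ for $y\ge1$.

Let $Q=M_+'/M_-$. By log-convexity, $(\log Q)'\ge(\log M_+)'-r\ge cr'$ on $y\ge1$, for some $c>0$. Put $y_0=\min\{y\ge2:Q(y)\ge1\}$. From $1/\bar L'\le1/Q+M_+/M_+'$ we get
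$$\bar L'(y)\ge(1-o(1))r'\qquad(y\ge y_0+1).\tag{F.4}$$
By (F.1) and stationarity at $r'$,
$$\tau_0+o(1)\ge\bar\Lambda'(r')/r'\ge\Pr(r'+Z_1\ge y_0+1)-o(1).$$
Hence $y_0\ge r'-C_0$ for a constant $C_0$, and in particular $Q(y_0)=1$. Applying $\bar L'\le r+Q$ at $y_0-1$ and using monotonicity gives
$$\bar L'(y)\le r+o(1)\qquad(y\le y_0-1).\tag{F.5}$$

It follows that $\bar\Lambda'(x)\le r+o(1)$ for $x\le r'-\sqrt{r'}$. Also, $\bar\Lambda'(x)\le\bar\Lambda'(r')\le r'$ for $x\le r'$. Since $\bar\Psi(r)=\bar\Psi(r')$ and $\phi$ decreases,
$$\tau(r'^2-r^2)/2\le\bar\Lambda(r')-\bar\Lambda(r)\le(r+o(1))(r'-r)+r'^{3/2}.$$
Dividing by $r'-r\ge(1-\tau_0)r'$ proves (F.2).

Now assume the additional hypotheses. We have $\bar\Lambda'(r')\ge\tau r'\ge3r/2$, so (F.1) and (F.5) force $y_0\le r'+\sqrt{r'}/2$ eventually. By (F.4) and convexity,
$$\bar\Lambda'(x)\ge(1-o(1))r'\qquad(x\ge r'+\sqrt{r'}).\tag{F.6}$$

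We next exclude a radius close to $r'$. For $x\in[r',r'+1]$, let $\chi(z)=\mathbb E[\partial_1L(xe_1+Z)\mid Z_1=z]$. This function is non-decreasing, with
$$\mathbb E\chi(Z_1)=\bar\Lambda'(x)\ge\tau r',\qquad\mathbb E\chi'(Z_1)=\bar\Lambda''(x).$$
Given $Z_1=-C_0-3$, we have $Y_1\le y_0-2$. Hence $|Y|\le y_0-1$ outside an event of probability exponentially small in $r'$. By (F.5) and monotonicity, $\chi(z)\le r+o(1)$ for $z\le-C_0-3$.

The Gaussian inequality $\mathbb E|\chi-\mathbb E\chi|\le\sqrt{\pi/2}\,\mathbb E|\chi'|$ [11] and $\tau r'-r\ge\tau r'/3$ now give
$$\bar\Lambda''\ge c_1\tau r'\quad\text{on }[r',r'+1]$$
for a constant $c_1>0$. As $\tau r'$ is bounded away from zero and $r'\to\infty$, we obtain $\bar\Psi''>0$ on this interval. For $r'+1\le x\le(1+c_1/2)r'$,
$$\bar\Psi'(x)\ge(1+c_1)\tau r'-\tau x-o(1)>0.$$
Thus $r''>(1+c_1/2)r'$. Finally, $\bar\Psi(r'')=\bar\Psi(r')$ and (F.6) give
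$$\tau(r''^2-r'^2)/2\ge(1-o(1))\,r'(r''-r'),$$
which is (F.3). ∎

**Proof of (3).** Fix $\alpha$ and take $\tau_0=\tau$. Lemma 3 applies along any subsequence with $r_{j+1}/r_j\ge(2-\tau)/\tau$, since this number exceeds $1/\tau$. By (F.2),
$$\limsup_j\frac{r_{j+1}}{r_j}\le\frac{2-\tau}\tau=\frac{1+\nu_\alpha}{1-\nu_\alpha}.$$
Squaring gives (3).

**Proof of the geometric limit.** Assume $\sigma_{\min}B\ge1$, and let $R=\sqrt{2B}$. By (F.3) with $\tau_0=1/4$, there is $R_0$ such that consecutive radii satisfy
$$\tau\le\tfrac14,\quad r\ge\tfrac R2,\quad r'\ge R_0,\quad\tau r'\ge\tfrac32r\quad\Longrightarrow\quad\tau r''\ge\tfrac32r'.\tag{F.7}$$
This implication iterates. Once its premise holds for one pair of radii, (F.3) gives $\liminf_j r_{j+1}/r_j\ge(2-\tau)/\tau$. It remains to find such a pair for $\alpha$ close to $\alpha_\infty$.

As $\alpha\downarrow\alpha_\infty$, we have $P_\alpha\to\delta_B$ weakly, by (F1) and Theorem 3. By (A.1), dominated convergence and convexity, $\bar\Lambda$ converges locally uniformly to the function $\bar\Lambda_\infty$ associated with $\delta_B$. Note that $\bar\Lambda_\infty(x)/x\to R$ as $x\to\infty$.

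The quantities $\tau$ and $J=\mathcal I-\nu_\alpha B-b\xi$ are bounded. Every subsequential limit of $\bar\Psi$ is non-negative and vanishes at $R$. Since $\bar\Lambda_\infty$ grows only linearly, this forces $\tau\to0$. By Appendix E, $R$ is then the only zero of the limit.

Let $r$ be the largest radius not exceeding $R+1$, and let $r'$ be the next one. It follows that $r\to R$ and $r'\to\infty$. The equation $\bar\Psi(r')=0$ reads $\tau r'/2=\bar\Lambda(r')/r'+o(1)$. By convexity, for every fixed $x>0$,
$$\liminf\frac{\tau r'}2\ge\frac{\bar\Lambda_\infty(x)-\bar\Lambda_\infty(0)}x.$$
Letting $x\to\infty$ gives $\liminf\tau r'\ge2R$. So the premise of (F.7) holds for all $\alpha$ sufficiently close to $\alpha_\infty$. The limiting ratio diverges because $\tau\to0$. ∎

## References

[1] Z.-J. Wang, "On Pareto-optimal estimation-information limits-achieving distributions for integrated sensing and communications," arXiv:2611.27022, 2026.

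[2] M. Kobayashi, G. Caire, and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," in *Proc. IEEE ISIT*, 2018.

[3] Y. Xiong, F. Liu, Y. Cui, W. Yuan, T. X. Han, and G. Caire, "On the fundamental tradeoff of integrated sensing and communications under Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, 2023.

[4] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, no. 3, 1971.

[5] J. Fahs and I. Abou-Faycal, "On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints," arXiv:1602.00878, 2016.

[6] G. Yılmaz, H. Joudeh, and G. Caire, "Superposition signaling for integrated sensing and communication," arXiv:2612.21941, 2026.

[7] A. Khan, "The CRB–rate region of MIMO integrated sensing and communication: Exact structure and second-order asymptotics in the coherence length," arXiv:2612.27528, 2026.

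[8] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[9] H. Chernoff, "A note on an inequality involving the normal distribution," *Ann. Probab.*, vol. 9, no. 3, pp. 533–535, 1981.

[10] G. Afendras and N. Papadatos, "Strengthened Chernoff-type variance bounds," *Bernoulli*, vol. 20, no. 1, pp. 245–264, 2014.

[11] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.
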